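# Generalization Error Bounds for the Logical Analysis of Data by Counting Error Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of Anthony's generalization error bounds for the polynomial threshold functions used in the logical analysis of data (LAD), with the constants as originally stated. The probabilistic part is a single count: we add a few points to the data set and ask whether a hypothesis misclassifies all of them. No concentration inequality, exponential moment or VC-dimension calculation is needed.

*Keywords:* Logical analysis of data, Generalization error, Polynomial threshold functions, Growth function, Double counting

## 1. Introduction

The main result of Anthony [1] bounds the error of a polynomial threshold function in terms of its degree, its number of terms and its fit to the data. It has one form for hypotheses that fit the data exactly [1, Theorem 3.2] and two forms that allow observed error [1, Theorems 4.2 and 4.5]. The proofs there use the VC-dimension of threshold functions, Sauer's inequality, and a different uniform convergence theorem for each form [2, 14, 13]. Here we prove all three forms from first principles.

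The classical proofs of those convergence theorems draw a second sample and make two tail estimates. One shows that the second sample reflects the true error. The other shows that a random rearrangement is unlikely to separate the two samples. Second samples of other sizes are used in [4, 7, 8]. The simplest earlier argument we know is Portier's [10]. It replaces the first estimate by Jensen's inequality and then bounds an exponential moment over random swaps. When there is observed error, it also needs a convexity lemma and a sub-Gaussian estimate.

We instead require the hypothesis to misclassify *every* point of the second sample. Both estimates then become identities: a hypothesis of error $\epsilon$ misclassifies $k$ new points with probability $\epsilon^k$, and all sets of $k$ positions in the combined sample are equally likely to be the error set of some hypothesis.

The second sample and its symmetry are due to Vapnik and Chervonenkis [14]. Reading a $k$th moment as a probability involving $k$ new points is a known device; see [3], and also [11], where it is used together with the classical bound of [2]. Counting $k$-subsets gives tail bounds for a single sum in [9, 12]. We have not seen these ideas combined as they are below.

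Section 2 describes the classifiers and counts their classifications. Section 3 treats hypotheses with no observed error, and Section 4 treats the general case. The separate margin bound [1, Theorem 5.1] is not considered.

## 2. LAD-type classifiers

### 2.1. Polynomial threshold functions

Write $[n]=\{1,\dots,n\}$, and let $x_S=\prod_{i\in S}x_i$ for $S\subseteq[n]$ and $x\in\{0,1\}^n$. LAD methods classify by a weighted vote among conjunctions of at most $d$ literals. Multiplying out gives a function

$$h(x)=\operatorname{sgn}\Big(\sum_{|S|\le d}w_Sx_S\Big),$$

where $\operatorname{sgn}(z)$ is $1$ for $z>0$ and $0$ otherwise. The class $\mathcal P_P(n,d)$ consists of those functions of this form that have at most $P$ non-zero weights besides the constant term.

There are $N=\sum_{i=0}^d\binom ni$ monomials of degree at most $d$. For a data set of size $m$, call $(d,P)$ *admissible* if

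$$1\le d\le n,\qquad 1\le P\le N,\qquad P\le 2m.$$

The last condition is stated in the theorems of [1]. The first two are implicit there and are used in its proofs. Some such restriction is necessary, since the bound of Theorem 3.1 below becomes negative as $d\to\infty$.

All three bounds involve the quantity

$$G=G(d,P)=\left(\frac{en}{d}\right)^{dP}(2m)^P\left(\frac eP\right)^{2P}.$$

### 2.2. Counting classifications

For a class $H$, the *growth function* $\Pi_H(M)$ is the largest number of ways in which members of $H$ classify a sequence of $M$ points. It is non-decreasing in $M$. We bound it using Schläfli's classical count of regions (see [5]) and the standard inequality

$$\sum_{i=0}^r\binom Mi\le\left(\frac Mr\right)^r\left(1+\frac rM\right)^M\le\left(\frac{eM}{r}\right)^r\qquad(1\le r\le M).\tag{1}$$

**Lemma 2.1.** *If $(d,P)$ is admissible and $H=\mathcal P_P(n,d)$, then $G\ge1$ and $\Pi_H(2m)\le 2G$.*

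**Proof:** We claim that $M$ linear forms on a real space of dimension $r+1$ take at most $2\sum_{i=0}^r\binom Mi$ sign patterns in $\{+,-\}^M$. This is clear if $M=0$ or $r=0$. Otherwise, suppose a pattern of the first $M-1$ forms occurs with both signs of the last form. By convexity it also occurs on the kernel of the last form, which has dimension $r$. By induction, the number of patterns is therefore at most

$$2\sum_{i=0}^r\binom{M-1}i+2\sum_{i=0}^{r-1}\binom{M-1}i=2\sum_{i=0}^r\binom Mi.$$

Each $h\in H$ is the sign of a constant plus a combination of $P$ of the $N$ monomials, with zero weights allowed. Lowering the constant slightly makes this polynomial non-zero throughout $\{0,1\}^n$ without changing $h$. Once the monomials are chosen, its values at $2m$ given points are linear forms in $P+1$ weights. So, by (1),

$$\Pi_H(2m)\le 2\binom NP\sum_{i=0}^P\binom{2m}{i}\le2\left(\frac{eN}{P}\right)^P\left(\frac{2em}{P}\right)^P\le 2G.$$

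The second expression is at least $2$, so $G\ge1$. □

## 3. Generalization with no observed error

Throughout, $0<\delta<1$, and the data set $D$ is a sequence of $m$ labeled points $(x,y)$ drawn independently from a distribution $\mu$ on $\{0,1\}^n\times\{0,1\}$. This includes the case where a target function supplies the labels. The *error* of $h$ is $\operatorname{er}(h)=\mu\{(x,y):h(x)\ne y\}$. Its *observed error* $\operatorname{er}_D(h)$ is the fraction of $D$ that it misclassifies.

The following is [1, Theorem 3.2].

**Theorem 3.1.** *With probability at least $1-\delta$, for all admissible $(d,P)$, every $h\in\mathcal P_P(n,d)$ with $\operatorname{er}_D(h)=0$ has error less than*

$$\frac1m\left(2dP\log_2\frac{en}{d}+2P\log_2(2m)+4P\log_2\frac eP+2\log_2\frac8\delta+2\log_2(dP)\right).$$

We use the following notation here and in Section 4. Given a class $H$ and a positive integer $k$, extend $D$ by $k$ further independent draws from $\mu$, occupying the positions $K_0=\{m+1,\dots,m+k\}$. The *error set* of $h$ is the set of positions in $[m+k]$ that it misclassifies. Let $\mathcal E$ be the family of distinct error sets of members of $H$, so that $|\mathcal E|\le\Pi_H(m+k)$.

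**Proof of Theorem 3.1:** Fix $(d,P)$ and let $H=\mathcal P_P(n,d)$. The stated bound is $\epsilon=(2/m)\log_2(8dPG/\delta)$. Let $p$ be the probability that some $h\in H$ has $\operatorname{er}_D(h)=0$ and $\operatorname{er}(h)\ge\epsilon$. If $\epsilon>1$, then $p=0$. Otherwise take $k=\lfloor\epsilon m\rfloor$, so that $6\le k\le m$.

Given a data set admitting such an $h$, that $h$ misclassifies all $k$ new points with probability at least $\epsilon^k$. Its error set is then exactly $K_0$. By symmetry, all $k$-subsets of $[m+k]$ are equally likely to belong to $\mathcal E$. Hence

$$p\,\epsilon^k\le\Pr(K_0\in\mathcal E)\le\frac{\Pi_H(m+k)}{\binom{m+k}{k}}.\tag{2}$$

The rest is arithmetic. The arithmetic–geometric mean inequality gives $(k-1)!\le(k/2)^{k-1}$, so

$$\epsilon^k\binom{m+k}{k}\ge\frac{(\epsilon m)^k}{k!}\ge\frac{k^k}{k!}\ge2^{k-1}\ge\frac{2^{\epsilon m}}4 .$$

By (2) and Lemma 2.1,

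$$p\le 8G\,2^{-\epsilon m}=\frac{\delta^2}{8d^2P^2G}\le\frac{\delta}{4d^2P^2}.$$

Since $\sum_{i\ge1}i^{-2}<2$, the sum of these probabilities over all $(d,P)$ is less than $\delta$. □

Note that this gives the term $2\log_2(dP)$ stated in [1], whereas the proof printed there arrives at $4\log_2(dP)$.

## 4. Generalization with observed error

The next result contains [1, Theorems 4.2 and 4.5]. It also shows that the two bounds hold together with the same $\delta$.

**Theorem 4.1.** *With probability at least $1-\delta$, for all admissible $(d,P)$, every $h\in\mathcal P_P(n,d)$ satisfies*

$$\operatorname{er}(h)<\operatorname{er}_D(h)+\sqrt{\frac{8L}{m}}\qquad\text{and}\qquad\operatorname{er}(h)<3\operatorname{er}_D(h)+\frac{4L}{m},$$

*where*

$$L=dP\ln\frac{en}{d}+P\ln(2m)+2P\ln\frac eP+2\ln(dP)+\ln\frac{16}{\delta}.$$

An error set containing $K_0$ may now contain other positions too. To allow for this, we let each error set share one unit of weight equally among its $k$-subsets. The argument applies to any class.

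**Theorem 4.2.** *Let $H$ be a class of $\{0,1\}$-valued functions, and let $L\ge\ln(\Pi_H(2m)/\delta)$. Each of the following statements holds with probability at least $1-\delta$:*

*(a) for all $h\in H$, $\ \operatorname{er}(h)<\operatorname{er}_D(h)+2\sqrt{L/m}+1/m$;*

*(b) for all $h\in H$, $\ \operatorname{er}(h)<e\operatorname{er}_D(h)+e(L+1)/m$.*

**Proof:** Both statements are trivial if $L>m$, so suppose $L\le m$. Fix an integer $k$ with $1\le k\le m$. Give each $k$-subset $K$ of $[m+k]$ the weight

$$W(K)=\sum_{E\in\mathcal E,\ E\supseteq K}\binom{|E|}{k}^{-1}.$$

The total weight is at most $|\mathcal E|\le\Pi_H(2m)$, and by symmetry every $K$ has the same expected weight. Thus

$$Y=\binom{m+k}{k}\,\mathbb E\,[\,W(K_0)\mid D\,]$$

has mean at most $\Pi_H(2m)$. By Markov's inequality, $Y<e^L$ with probability at least $1-\delta$.

Fix a data set with $Y<e^L$, and let $h\in H$ make $j$ mistakes on it. With probability $\operatorname{er}(h)^k$, it misclassifies all the new points. Its error set then contains $K_0$ and has $j+k$ elements. Therefore

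$$\operatorname{er}(h)^k\le Y\,\frac{\binom{j+k}{k}}{\binom{m+k}{k}}=Y\prod_{i=1}^k\frac{j+i}{m+i}<e^L\left(\frac{j+k}{m}\right)^k.$$

Taking $k$th roots, we have, for all $h\in H$,

$$\operatorname{er}(h)<e^{L/k}\left(\operatorname{er}_D(h)+\frac km\right).\tag{3}$$

The choice $k=\lceil L\rceil$ gives (b). For (a), note that

$$e^{-L/k}\operatorname{er}(h)\ge(1-L/k)\operatorname{er}(h)\ge\operatorname{er}(h)-L/k.$$

So (3) implies $\operatorname{er}(h)<\operatorname{er}_D(h)+k/m+L/k$, and we take $k=\lceil\sqrt{mL}\,\rceil$. Both choices of $k$ lie in $[m]$, because $0<L\le m$. □

**Proof of Theorem 4.1:** Here $L=\ln(16d^2P^2G/\delta)$. By Lemma 2.1, Theorem 4.2 applies to $\mathcal P_P(n,d)$ with this $L$ and with $\delta/(8d^2P^2)$ in place of $\delta$. The probability that (a) or (b) fails for some $(d,P)$ is at most $\sum_{d,P}\delta/(4d^2P^2)<\delta$. Finally, $L\ge\ln16>5/2$, so

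$$2\sqrt{\frac Lm}+\frac1m\le\frac83\sqrt{\frac Lm}<\sqrt{\frac{8L}{m}}\qquad\text{and}\qquad e(L+1)\le\frac{7e}{5}L<4L.$$

As $e<3$, both bounds follow. □

The proof of Theorem 4.2 works on any domain, under the usual measurability assumptions (which are automatic on $\{0,1\}^n$). Part (b) with $L=\ln(\Pi_H(2m)/\delta)$ therefore also implies [1, Theorem 4.3], where the bound is $3\operatorname{er}_D(h)+4(L+\ln4)/m$.

For completeness, we record the remaining results of [1, Sections 3 and 4]. These concern the subclass $\mathcal B_P(n,d)$ with non-constant weights in $\{-1,0,1\}$ and constant term in $\{-P,\dots,P\}$. For $d\le n$ and $P\le N$, inequality (1) gives

$$|\mathcal B_P(n,d)|\le(2P+1)\,2^P\sum_{i=0}^P\binom Ni\le 3P\left(\frac{2e}{P}\right)^P\left(\frac{en}{d}\right)^{dP}=:F.$$

Put $\Lambda=\ln(4d^2P^2F/\delta)$, and allow failure probability $\delta/(4d^2P^2)$ for each pair $(d,P)$. Theorem 4.2(b) then gives $\operatorname{er}(h)<3\operatorname{er}_D(h)+4(\Lambda+\ln4)/m$, which is [1, Theorem 4.4].

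The other two results are direct union bounds over at most $F$ hypotheses, exactly as in [1]. A fixed $h$ of error at least $\epsilon$ has no observed error with probability at most $(1-\epsilon)^m\le e^{-\epsilon m}$. This gives the bound $\Lambda/m$ of [1, Theorem 3.1]. Hoeffding's inequality [6] states that $\Pr(\operatorname{er}(h)\ge\operatorname{er}_D(h)+\epsilon)\le e^{-2m\epsilon^2}$ for a fixed $h$ and $\epsilon>0$. This gives $\operatorname{er}(h)<\operatorname{er}_D(h)+\sqrt{\Lambda/(2m)}$, which implies [1, Theorem 4.1].
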